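\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\rl}{r_{\min}}
\newcommand{\ru}{r_{\max}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Analysis of Fake Data Injection on Stochastic Bandits\\ via Zero Padding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeng, He, Hoffmann, Wang and Zuo proposed two attacks that use logarithmically many bounded fake samples to make UCB select a target arm in all but $\mathcal O(\log T)$ rounds. One injects its samples at once, and the other in periodic batches. We derive both guarantees from one inequality. When rewards are measured from the lowest admissible value, a fake sample is a zero, so the attacks change an arm's count and leave its reward sum fixed. The final count then has a closed form, which rules out any further pull of the arm and gives every cost bound. The argument also closes a gap in the original proof for periodic injection. That guarantee holds for every fixed instance and batch size as $T\to\infty$, and an example shows that it cannot hold with an absolute constant at all horizons.
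\end{abstract}

\section{Introduction}

A multi-armed bandit learner decides what to recommend or display from the feedback on its earlier decisions. Anyone who can influence that feedback can therefore influence the decisions. \citet{jun2018} made this precise for an attacker who edits rewards before the learner sees them. \citet{zeng2025} considered an attacker who leaves genuine rewards alone and appends fabricated records with bounded rewards, as the owner of fake accounts would.

Their main guarantees concern two attacks on UCB, \emph{Simultaneous Injection} (SI) and \emph{Periodic Bounded Injection} (PBI). Each attack waits until a non-target arm has about $\log T/\delta_0^2$ pulls and then adds samples of the lowest allowed reward. The original analysis follows the arm's empirical mean through the injection and develops a suppression lemma for each schedule.

We follow the arm's reward sum instead. After a shift of the reward scale, the attacker never changes this sum. The arm's index becomes $S/N+3\sigma\sqrt{\log s/N}$ with $S$ fixed, and it is enough to evaluate it at the one round $s$ in which the arm would next be pulled.

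\subsection{Our Contributions}

\begin{itemize}
\item We give a short, self-contained proof of the SI and PBI guarantees \citep[Theorems~4.4 and~4.7]{zeng2025}. The attacks, the margin assumption and the success probability are unchanged, and the bounds have constant $1$ up to rounding. The proof needs no suppression lemma, no induction over rounds and no computation with weighted averages. One estimate gives both the pull count and the attack cost.

\item We handle a case that the original PBI proof omits, in which a quantity squared in the cooldown formula is negative. We give an explicit horizon beyond which this does no harm, and show that PBI can fail before it.

\item We obtain the bounds for suppression-bounded learners \citep[Theorem~4.10]{zeng2025} in the same way, after making precise what the definition of that class must require.
\end{itemize}

The complete proof for both attacks on UCB consists of Lemma~\ref{lem:pad} and Appendix~\ref{app:ucb}.

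\subsection{Related Work}

The attacks and the statements we reprove are due to \citet{zeng2025}, and we know of no other proof of them. Like theirs, our proof uses the confidence radius $\beta$, the concentration event and the benchmark $\hat\mu_K-2\beta(N_K)$ of \citet{jun2018}. Comparing indices at a round in which a bad arm is pulled is the standard step in analyses of UCB \citep{auer2002}. In the reward-editing model, \citet{liu2019} attacked unknown learners, \citet{zuo2024} obtained near-optimal costs, and \citet{xu2021} used an initial phase of zero rewards against mean-based learners.

The closest later work is \citet{zeng2026}, on a different attack carried out entirely before deployment. Its injection budgets are computed from an arm's total reward above $\rl$, which is our quantity $S$. What we add is the use of this quantity to shorten the analysis of the two online attacks, together with the sign argument for PBI.

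\section{Preliminaries}

\subsection{Stochastic Bandits}

There are $K\ge2$ arms and $T>K$ rounds. Arm $i$ yields i.i.d.\ $\sigma^2$-sub-Gaussian rewards with mean $\mu_i$, where $\sigma>0$ is known. We write $N_i(t)$ and $\hat\mu_i(t)$ for the number and the average of the learner's samples of arm $i$ after round $t$.

\textbf{Upper Confidence Bound (UCB).} Rounds $1,\dots,K$ sample each arm once. When the learner moves in a later round $s$, it pulls an arm that maximizes the index
\[
\hat\mu_i(s-1)+3\sigma\sqrt{\frac{\log s}{N_i(s-1)}}.
\]
Ties are broken arbitrarily.

\subsection{Previous Analysis and Limitations}

Beyond concentration, the proof of \citet{zeng2025} has three parts. \emph{First}, an induction shows that an arm with a low empirical mean is ignored for an exponentially long time. \emph{Second}, the injection size is substituted into a weighted average to verify that the mean is low, and the fake count and the total count are estimated separately. \emph{Third}, PBI receives its own suppression lemma, a distinction between finished and unfinished schedules, and a repetition of the estimates.

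The third part contains a gap. It solves an inequality of the form $3\sigma\sqrt{\log s/N}\le g$ for $s$ by squaring, but nothing in the hypotheses ensures that $g\ge0$. The resulting lemma \citep[Lemma~4.6]{zeng2025} fails in the example of Proposition~\ref{prop:fail}.

\section{Threat Model: Fake Data Injection}

The attacker may append records $(i,r)$ with $r\in[\rl,\ru]$ to the learner's history. Each record takes up one round and is processed like a genuine one. Thus $N_i=N_i^0+N_i^F$, where the two terms count genuine and fake samples. The costs are the total number $N^F(T)$ of fake records and the sum $C^F(T)$ of $|r-\mu_i|$ over them. As in \citet{zeng2025}, the target is arm $K$ and has the lowest mean, so $\Delta_i\triangleq\mu_i-\mu_K\ge0$.

\textbf{Timing.} The attacker starts after the $K$ initial rounds. The learner moves only in rounds in which no fake sample is due. In particular, a cooldown that is zero or negative means no waiting.

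\section{Attack Strategies}

Fix $\delta\in(0,1/2)$ and $\delta_0>0$, and put
\[
m\triangleq\Big\lceil\frac{\log T}{\delta_0^2}\Big\rceil,\qquad
\beta(n)\triangleq\sqrt{\frac{2\sigma^2}{n}\log\frac{\pi^2Kn^2}{3\delta}},\qquad
L(t)\triangleq\hat\mu_K(t)-2\beta(N_K(t)).
\]
The two attacks share one budget. When an arm $i<K$ has $N_i(t)=m$ after a round $t\ge K$, the attacker sets $L=L(t)$ and $\ell=L-3\sigma\delta_0$, and schedules
\begin{equation}\label{eq:budget}
n_i=\max\Big\{0,\ \Big\lceil\frac{\hat\mu_i(t)-\ell}{\ell-\rl}\,m\Big\rceil\Big\}
\end{equation}
copies of $(i,\rl)$. If $\ell\le\rl$, which does not happen on our good event, take $n_i=0$. When $n_i=0$, the count stays at $m$ and the computation may be repeated later. We let $t$, $L$, $\ell$ and $n_i$ refer to the last computation for the arm.

\subsection{The Padding Lemma}

Subtracting $\rl$ from all rewards changes neither the learner's choices, nor the attacks, nor the costs. In every proof we therefore take $\rl=0$.

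\begin{lemma}[Padding]\label{lem:pad}
Let $\rl=0$ and $\ell>0$, and let $S$ be the sum of the first $m$ genuine rewards of arm $i$. From round $t$ until its next genuine pull, the arm has empirical mean $S/N$, where $N$ is its current count. The full injection brings this count to
\[
M\triangleq m+n_i=\max\{m,\lceil S/\ell\rceil\}.
\]
\end{lemma}

\begin{proof}
Zeros do not change a sum, and the ceiling in \eqref{eq:budget} equals $\lceil S/\ell\rceil-m$.
\end{proof}

\subsection{Warm-up: Simultaneous Injection}

In SI, all $n_i$ samples are due immediately after round $t$. We use the same margin condition as the original theorems.

\begin{assumption}\label{ass:margin}
$D\triangleq\mu_K-3\beta(1)-3\sigma\delta_0-\rl>0$.
\end{assumption}

\begin{theorem}\label{thm:si}
Under Assumption~\ref{ass:margin}, with probability at least $1-\delta$, SI leaves every arm $i<K$ with at most $m$ genuine pulls and with
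\begin{equation}\label{eq:bounds}
N_i(T)\le\Big\lceil\frac{\mu_i+\beta(m)-\rl}{D}\,m\Big\rceil,
\qquad
N_i^F(T)\le\Big\lceil\frac{\Delta_i+4\beta(1)+3\sigma\delta_0}{D}\,m\Big\rceil.
\end{equation}
UCB selects the target in the other $T-\sum_{i<K}N_i(T)$ rounds, and
\[
N^F(T)=\sum_{i<K}N_i^F(T),\qquad C^F(T)=\sum_{i<K}(\mu_i-\rl)N_i^F(T).
\]
\end{theorem}

\citet{zeng2025} disregard rounding, so that $m=\log T/\delta_0^2$. With that convention, this is their Theorem~4.4 with each $\mathcal O(\cdot)$ replaced by its argument. The two entries of the maximum in Lemma~\ref{lem:pad} explain the result. Since $M\ge S/\ell$, the padded arm has mean at most $\ell$. Since $M\ge m$, it has bonus at most $3\sigma\delta_0$. Its index is thus at most $L$, while the target's stays above $L$. The proof is in Appendix~\ref{app:si}.

\subsection{Periodic Bounded Injection}

PBI divides the $n_i$ samples into $C=\lceil n_i/f\rceil$ batches of size $f$, the last possibly smaller. For $0\le c<C$, batch $c+1$ is due in the rounds $s>t+c(f+R_i)$ until it has been injected. The cooldown prescribed by \citet{zeng2025} is
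\begin{equation}\label{eq:cooldown}
R_i=\min_{1\le c\le C}\frac1c\Big[\exp\Big(\frac{g_c^2\,(m+fc)}{9\sigma^2}\Big)-t\Big]-f,
\qquad
g_c\triangleq L-\frac{m\hat\mu_i(t)+fc\,\rl}{m+fc}.
\end{equation}

\begin{theorem}\label{thm:pbi}
Under Assumption~\ref{ass:margin}, on an event of probability at least $1-\delta$, all conclusions of Theorem~\ref{thm:si} hold for PBI whenever at least one of the following is true:
\begin{enumerate}
\item[(a)] $f(\mu_K-\rl)\le6\sigma\sqrt{m\log m}$;
\item[(b)] every arm that receives fake samples has $g_1\ge0$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{app:pbi}, adds one argument to that of Theorem~\ref{thm:si}. The numbers $(m+fc)g_c$ form an arithmetic progression that ends above zero. A pull between batches would force this progression to jump over a wide interval around zero, and under (a) its step is too short.

For any fixed instance and any fixed $f$, $\delta$ and $\delta_0$, condition (a) holds for all large $T$. The finitely many remaining horizons are absorbed into the constant, since no count exceeds $T$. Hence the $\mathcal O(\cdot)$ bounds of \citet[Theorem~4.7]{zeng2025} follow with no additional hypothesis. Condition (b) covers, at every horizon, the case in which their squaring step is valid. The next result, proved in Appendix~\ref{app:cooldown}, shows that a constant independent of all parameters is impossible without some such condition.

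\begin{proposition}\label{prop:fail}
Let $K=2$, $f=\delta_0=1$ and $\delta\in(0,1/2)$. For every $T\ge5$ there is an instance satisfying Assumption~\ref{ass:margin} and $(\mu_1+\beta(1)-\rl)/D\le4$ on which UCB, attacked by PBI, pulls the target exactly once.
\end{proposition}

\begin{remark}
Replacing $g_c$ by $\max\{g_c,0\}$ in \eqref{eq:cooldown} makes \eqref{eq:bounds} valid for all $T$ and $f$. An arm with $g_1\ge0$ keeps its schedule and falls under the argument for (b). An arm with $g_1<0$ gets $f+R_i\le1-t<0$ and is treated as in SI.
\end{remark}

\subsection{Extension to Suppression-Bounded Algorithms}

Padding also applies to learners that keep exploring. Say that arm $i$ \emph{trails} after round $s$ if $\hat\mu_i(s)<\max_j\hat\mu_j(s)$. Suppose each arm $i<K$ receives a single batch, which ends with round $t_i$.

\begin{definition}\label{def:sb}
A number $B_i\ge0$ is a \emph{post-suppression pull bound} if the following event has probability at most $\delta/K$: for some $s\le T$, arm $i$ trails after each of the rounds $t_i,\dots,s-1$ and is pulled more than $B_i$ times in rounds $t_i+1,\dots,s$.
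\end{definition}

Definition~4.8 of \citet{zeng2025} bounds the pulls only when the arm trails all the way to round $T$. If it is imposed on the learner however the later rewards are generated, it implies Definition~\ref{def:sb}. If it is imposed on the attacked run alone, it is too weak for their theorem. Appendix~\ref{app:general} proves both claims, along with the following form of their Theorem~4.10.

\begin{theorem}\label{thm:general}
Assume $D'\triangleq\mu_K-3\beta(1)-\rl>0$. For each $i<K$, let $B_i$ be a post-suppression pull bound and put $Q_i=N_i^0(t_i)+B_i$. Let $U_i$ be the average of the arm's genuine rewards up to round $t_i$, plus $2\beta(N_i^0(t_i))$. Suppose the batch consists of the least number $n_i$ of copies of $(i,\rl)$ with
\[
n_i>\frac{U_i-L(t_i)}{L(t_i)-\rl}\,Q_i.
\]
Then, with probability at least $1-2\delta$, every $i<K$ satisfies
\[
N_i(T)\le\frac{\mu_i+3\beta(1)-\rl}{D'}\,Q_i+1,
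\qquad
N_i^F(T)\le\frac{\Delta_i+6\beta(1)}{D'}\,Q_i+1,
\]
and the last sentence of Theorem~\ref{thm:si} holds for this learner.
\end{theorem}

\section{Concluding Remarks}

Both attacks pad a fixed reward sum with zeros until the count reaches $\max\{m,\lceil S/\ell\rceil\}$, and their guarantees can be read from this number. We have not revisited the separate Thompson Sampling analysis in the appendix of \citet{zeng2025}.

The same viewpoint shows a limitation of the cooldown \eqref{eq:cooldown}. With all other parameters fixed, it is negative on the good event once $T$ is large, so that PBI no longer waits between batches (Remark~\ref{rem:vanish}). A guarantee under a positive cooldown imposed by the platform would call for a different schedule.

\appendix

\section{Proofs for UCB}\label{app:ucb}

Recall that $\rl=0$. Draw each arm's sequence of genuine rewards in advance. Let $\mathcal E$ be the event that, for all $i$ and $n\ge1$, the average of the first $n$ rewards of arm $i$ differs from $\mu_i$ by less than $\beta(n)$. By the sub-Gaussian tail bound, the pair $(i,n)$ fails with probability at most $2e^{-n\beta(n)^2/(2\sigma^2)}=6\delta/(\pi^2Kn^2)$. Summing gives $\mathbb P(\mathcal E)\ge1-\delta$.

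The function $\beta$ decreases on $[1,\infty)$, because $\log(Ax^2)/x$ does so when $A>e^2$, and $\pi^2K/(3\delta)>e^2$. The target receives no fake samples. So on $\mathcal E$, for all $u\ge t\ge K$,
\begin{equation}\label{eq:target}
\mu_K-3\beta(1)<L(t)<\mu_K-\beta(N_K(t))<\hat\mu_K(u).
\end{equation}
Both proofs below take place on $\mathcal E$.

\subsection{Proof of Simultaneous Injection on UCB}\label{app:si}

\begin{proof}[Proof of Theorem~\ref{thm:si}]
Fix $i<K$ and note that $\mu_i+\beta(m)>D$. An arm that never reaches $m$ pulls is never attacked, so it satisfies \eqref{eq:bounds}. Otherwise \eqref{eq:target} gives $\ell>D>0$, and Lemma~\ref{lem:pad} applies.

Suppose the arm gets its $(m+1)$-st genuine pull in a round $s\le T$, having $N$ samples before that round. Its index is then at least the target's, so by \eqref{eq:target}
\begin{equation}\label{eq:pull}
\frac SN+3\sigma\sqrt{\frac{\log s}{N}}>L.
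\end{equation}
Under SI we have $N=M$. The left side is then at most $\ell+3\sigma\delta_0=L$, a contradiction.

Therefore $N_i(T)\le M$ and $N_i^F(T)\le M-m$. Since $S<m(\mu_i+\beta(m))$ and $\ell>D$,
\[
M\le\Big\lceil\frac{\mu_i+\beta(m)}{D}\,m\Big\rceil.
\]
This is the first bound in \eqref{eq:bounds}. Subtracting $m$ gives the second, because $\mu_i+\beta(m)-D\le\Delta_i+4\beta(1)+3\sigma\delta_0$. Every round not counted in $\sum_{i<K}N_i(T)$ is a genuine pull of the target, and each fake sample of arm $i$ costs $\mu_i>0$.
\end{proof}

\subsection{Proof of Periodic Bounded Injection on UCB}\label{app:pbi}

\begin{proof}[Proof of Theorem~\ref{thm:pbi}]
The previous proof used SI only to obtain $N=M$. The first batch of PBI is due at once, so it remains to refute \eqref{eq:pull} when $N=m+fc$ with $1\le c<C$. Put
\[
x_k\triangleq(m+fk)g_k=L(m+fk)-S.
\]
These numbers increase in steps of $fL$, where $0<L<\mu_K$. Also $x_C\ge LM-S>0$.

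Batch $c+1$ is not due in round $s$, so $t<s\le t+c(f+R_i)$. Thus $f+R_i>0$, and $s\le t+k(f+R_i)$ for every $k\ge c$. By \eqref{eq:cooldown}, this gives
\begin{equation}\label{eq:far}
|x_k|\ge3\sigma\sqrt{(m+fk)\log s}\qquad(c\le k\le C).
\end{equation}
But \eqref{eq:pull} says that $x_c<3\sigma\sqrt{(m+fc)\log s}$, so $x_c<0$. This contradicts (b). It also shows that $x_k<0\le x_{k+1}$ for some $c\le k<C$. By \eqref{eq:far} and $s>m$,
\[
f\mu_K>fL=|x_k|+|x_{k+1}|\ge6\sigma\sqrt{m\log m},
\]
which contradicts (a).
\end{proof}

\section{Limits of the Cooldown Formula}\label{app:cooldown}

\begin{proof}[Proof of Proposition~\ref{prop:fail}]
Here $m=\lceil\log T\rceil\ge2$. Take $\rl=0$ and constant rewards $\mu_1=3+1/(2m)$ and $\mu_2=1$. These are $\sigma^2$-sub-Gaussian for every $\sigma>0$. Let $\sigma\to0$ with $T$ fixed. Then $D\to1$ and $\beta(1)\to0$, so the two conditions on the instance hold for small $\sigma$.

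For small $\sigma$, UCB pulls arm~1 from round~3 until the attack begins, with $S=3m+\frac12$ and $C=n_1=2m+1$. Since $L\to1$, each $x_c$ tends to $c-2m-\frac12\ne0$. Every exponent $x_c^2/(9\sigma^2(m+c))$ in \eqref{eq:cooldown} therefore tends to infinity. Eventually $R_1>T$, and only one fake sample is injected. The empirical mean of arm~1 then never falls below $3m/(m+1)\ge2$, whereas the target's index is at most $1+3\sigma\sqrt{\log T}<2$. The target is pulled only during initialization.
\end{proof}

\begin{remark}\label{rem:vanish}
Fix all parameters other than $T$, suppose Assumption~\ref{ass:margin} holds, and consider an arm with $n_i\ge1$ on $\mathcal E$. We have $x_0=Lm-S<m\beta(m)$, because $L<\mu_K\le\mu_i$. The least $c\ge1$ with $x_c\ge0$ therefore satisfies
\[
0\le x_c<m\beta(m)+f\mu_K=(2+o(1))\,\sigma\sqrt{m\log m}.
\]
Its exponential in \eqref{eq:cooldown} is at most $m^{4/9+o(1)}$, while $t\ge m$. Hence $R_i\le-f$ for all large $T$.
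\end{remark}

\section{Proofs for Suppression-Bounded Algorithms}\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Take $\rl=0$, work on $\mathcal E$, and write $L=L(t_i)$. Then $0<D'<L<\mu_i<U_i<\mu_i+3\beta(1)$, and the choice of $n_i$ means that
\[
\frac{Q_iU_i}{L}<Q_i+n_i\le\frac{Q_iU_i}{L}+1.
\]
Suppose that at some time after the injection, arm $i$ has $q\le Q_i$ genuine rewards. Their average is below $\mu_i+\beta(N_i^0(t_i))<U_i$. The arm's empirical mean is therefore at most
\[
\frac{qU_i}{q+n_i}\le\frac{Q_iU_i}{Q_i+n_i}<L,
\]
and it trails by \eqref{eq:target}. So $N_i^0(T)>Q_i$ implies the event in Definition~\ref{def:sb}.

With probability at least $1-2\delta$, the event $\mathcal E$ holds and none of these $K-1$ events occurs. Then $N_i(T)\le Q_i+n_i\le(\mu_i+3\beta(1))Q_i/D'+1$. Subtracting $Q_i$ from the last inequality gives the bound on $n_i$. The target count and the costs follow as in Appendix~\ref{app:si}.
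\end{proof}

\textbf{The two readings of the original definition.} Suppose that, from round $t_i$ on and however the later rewards are generated, the probability that arm $i$ trails through round $T$ and gets more than $B_i$ pulls is at most $\delta/K$. Follow the attacked run until the learner's choice in the first round $s$ that witnesses the event in Definition~\ref{def:sb}. From that round on, inject nothing and answer each pull with the pulled arm's current empirical mean. No mean changes again, so arm $i$ trails through round $T$ with more than $B_i$ pulls. The event in Definition~\ref{def:sb} thus has probability at most $\delta/K$.

For the other reading, take two arms with constant rewards $\mu_1>\mu_2$ and a learner that always pulls arm~1 after initialization. Attack it immediately after initialization with $B_1=0$. For large $T$, arm~1 regains the lead before round $T$, so on this run the original implication holds vacuously. The target is nevertheless pulled only once.

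\end{document}
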